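\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\s}[1]{\ensuremath{\mathsf{#1}}}
\newcommand{\PP}{\mathcal P}
\newcommand{\NN}{\mathcal N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\e}{\mathbf e}

\begin{document}
\begin{frontmatter}
\title{LCTR and Downright are PSPACE-hard in dimension four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the impartial game LCTR, a move deletes the first row or the first column of a Young diagram. Gottlieb, Krnc and Muršič computed its Sprague-Grundy values with logarithmically many arithmetic operations. They asked whether the $d$-dimensional game, whose position is a list of corners, also has a fast algorithm. We show that for every fixed $d\ge4$, with the corners written in binary, even deciding the winner is PSPACE-hard. This holds for normal play, for misère play, and for the related game Downright.

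We also construct four-dimensional diagrams with $O(m^3)$ corners on which the outcome of LCTR changes at least $2^m$ times along a single diagonal.
\end{abstract}
\end{frontmatter}

\section{Introduction and background}

A basic question about an impartial game is whether its winner can be found without examining all reachable positions. For LCTR, in which two players alternately delete the left column or the top row of a Young diagram \cite{GIK}, the answer is yes. Gottlieb, Krnc and Muršič \cite{GKM} showed that Sprague-Grundy values are constant along diagonals, except near the boundary. They deduced that the value of a partition of $n$ can be computed with $O(\log n)$ arithmetic operations. They proved the same for Downright, whose winner is that of misère LCTR.

Their paper also defines $d$-dimensional LCTR, in which a position is a list of corners and a move deletes the first layer in one of the $d$ directions. They observe that losing positions no longer propagate along diagonals, and ask whether some other fast algorithm exists. For $d=2$ their method is polynomial in the length of the list of corners as well. It needs only the Durfee length and the lengths of three rows and three columns, each of which can be found by scanning the list. We prove that this does not extend to dimension four unless $\mathrm P=\mathrm{PSPACE}$.

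\begin{theorem}\label{thm:main}
Fix $d\ge4$. Given the corners of a $d$-dimensional diagram in binary, it is PSPACE-hard to decide the winner of LCTR under normal play, of LCTR under misère play, and of Downright. In particular, computing the Sprague-Grundy value of LCTR or of Downright is PSPACE-hard.
\end{theorem}

The construction also shows, without any complexity assumption, how badly propagation fails. In the plane, the outcome changes at most once along a diagonal of the diagram \cite{GKM}.

\begin{theorem}\label{thm:changes}
For every $m\ge1$ there is a four-dimensional diagram $\lambda$ with $O(m^3)$ corners, each of $O(m)$ bits, such that the outcome of LCTR at the points $(j,j,0,0)\in\lambda$ changes at least $2^m$ times as $j$ increases.
\end{theorem}

Later papers on games on partitions \cite{chess,pnim,crim} concern other rules, and we know of no published hardness result for LCTR in a fixed dimension. The closest results are about vector subtraction games. Fink \cite{Fink} and Larsson and Wästlund \cite{LW} showed that such games can simulate cellular automata. Gurvich and Vyalyi \cite{GV} built on the latter work to obtain, in some large fixed dimension, a PSPACE-hard game and a game that requires exponential time. These constructions choose the set of moves to suit the computation. Here the moves are the four unit vectors and the board has no holes, so everything must be encoded in the boundary. Moreover, exponentially long stretches of that boundary contain no corners.

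We use the mirroring idea of \cite{GKM} to create obstacles inside the diagram. Projecting along two diagonals turns certain families of losing positions into independent sets of the square grid. A related reduction, from lattice games to the hard-core model, is due to Holroyd, Marcovici and Martin \cite{HMM}. Small gaps in our independent sets carry exponentially long sequences of outcomes, which we show how to copy, shift and combine. This evaluates certain circuits over sets of integers, of the kind studied in \cite{MW,Travers}.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:wires} constructs gadgets in the square grid, and Section~\ref{sec:board} turns a sequence of gadgets into a board. Both theorems are proved in Section~\ref{sec:complexity}. Section~\ref{sec:open} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Diagrams and games}

A \emph{$d$-dimensional diagram} is a finite set $\lambda\subset\Z_{\ge0}^d$ that is closed downwards in the coordinatewise order. Its \emph{corners} are its maximal elements. (In \cite{GKM} the coordinates of corners in $d$ dimensions start from $1$.)

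Instead of deleting layers, we move a token. It starts at the origin, and a move adds one of the unit vectors $\e_1,\dots,\e_d$. In \emph{LCTR}, the player who moves the token out of $\lambda$ wins. In \emph{Downright}, the token must stay in $\lambda$, and a player who cannot move loses. On a nonempty diagram, misère LCTR has the same winner as Downright.

Until the proof of Theorem~\ref{thm:main} we consider only LCTR under normal play. Points outside the diagram are $\PP$-positions. A point inside is an $\NN$-position if it has an option in $\PP$, and a $\PP$-position otherwise.

\subsection{Coordinates in dimension four}

A \emph{cell} is a tuple $(w,r,k,t)\in\Z^4$ with $t\equiv w$ and $k\equiv r\pmod 2$. We call $w$ its \emph{column}, $r$ its \emph{row}, $(w,r)$ its \emph{site}, $k$ its \emph{step}, and $t-k$ its \emph{level}. Its four \emph{options} are
\[
(w\pm1,r,k,t+1)\quad\text{(horizontal)},\qquad (w,r\pm1,k-1,t)\quad\text{(vertical)}.
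\]
The four move vectors are linearly independent. Hence the cells reachable from a given cell form a copy of $\Z_{\ge0}^4$, with $\e_1,\e_2$ horizontal and $\e_3,\e_4$ vertical. The \emph{mirror reply} to a move is the move back to the previous site.

Every move raises the level by one, and the level has the parity of $w+r$. We name the players \emph{Even} and \emph{Odd}, after the levels from which they move.

\subsection{Complexity theory}

An instance of \emph{quantified subset sum} is a sentence
\begin{equation}\label{eq:qss}
Q_m\varepsilon_m\in\{0,1\}\ \cdots\ Q_1\varepsilon_1\in\{0,1\}:\quad \sum_{i=1}^m\varepsilon_iz_i=T,
\end{equation}
where $Q_i\in\{\exists,\forall\}$ and the integers $z_i\ge1$ and $T\ge0$ are written in binary. Deciding whether it is true is PSPACE-hard \cite{Travers}.

We recall the standard reduction from quantified 3-CNF formulas. Give each clause two new innermost existential variables, and require these and its three literals to sum to $3$. Combine the equations as digits in base $10$. Finally, replace $\varepsilon$ by $1-\varepsilon$ wherever its coefficient is negative, and delete variables with coefficient zero.

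\section{Wires and blocks}\label{sec:wires}

This section takes place in the square grid of sites. Informally, the cells over a frozen site will be $\PP$-positions, and those over a covered site will be $\NN$-positions. Over a free site, the outcome will depend on $t$.

\subsection{States and updates}

We name the columns $-2,-1,0,1,2,3$ by the letters $\s a,\s b,\s c,\s d,\s e,\s f$ and write the row as a subscript. Thus $\s{b_4}=(-1,4)$.

A \emph{state} is a pair $(S,F)$ of disjoint finite sets of sites. The set $S$ of \emph{frozen} sites is an independent set in these six columns. The set $F$ of \emph{free} sites lies in columns $\s c$ and $\s d$. A site is \emph{covered} if one of its four neighbours is frozen.

A site $(w,r)$ with $w\le0$ is \emph{exposed} if no frozen site $(w',r')$ satisfies $w'<w$ and $|r'-r|\le|w'-w|+1$. For $w\ge1$ the definition is the same, with $w'>w$. In particular, sites in columns $\s a$ and $\s f$ are always exposed.

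\begin{definition}
In a sequence of states, an \emph{even update} is a passage from an old state to a new one that leaves the odd rows unchanged and satisfies the following conditions in the even rows.
\begin{enumerate}
\item[(U1)] Every newly frozen site either has both vertical neighbours covered in the old state, or is marked as \emph{starred}. A starred site must be exposed in the three preceding states.
\item[(U2)] For every free site of the new state, each vertical neighbour is free or covered in the old state, and at least one of them is free there. Each horizontal neighbour is free or covered in the new state.
\end{enumerate}
An \emph{odd update} is defined in the same way, with the parities exchanged.
\end{definition}

A state is \emph{stable} if every free site has a free vertical neighbour and all its neighbours are free or covered. Repeating a stable state is an update of either parity, which we call \emph{idle}.

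We use three kinds of \emph{operation}, each leading from a stable state to a stable state:
\begin{itemize}
\item \emph{adding} one frozen site, subject to (U1);
\item \emph{dropping} one frozen site;
\item applying a \emph{gadget} from Table~\ref{tab:wires} or Table~\ref{tab:block}, or one of its symmetric images described below.
\end{itemize}
Even and odd updates alternate, and consecutive operations are separated by at least $20$ idle updates.

Each line of a table lists a state, and consecutive lines of a gadget form an update. Sites that are not listed stay unchanged. For each newly frozen site without a star, the last column gives the two sites that cover its vertical neighbours. Condition (U2) can be read off from the two lines. For example, in Shift the site $\s{c_2}$ has the free neighbour $\s{c_1}$, its neighbours $\s{c_3}$ and $\s{d_2}$ are covered by $\s{d_3}$, and $\s{b_2}$ is covered by $\s{a_2}$.

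\begin{table}[!ht]
\centering\small
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{l|l|l|l}
 & frozen & free & reason for (U1)\\ \hline\hline
\textbf{Shift} & \s{a_0\ b_{-2}\ b_2\ d_{-1}\ d_3\ e_1} & \s{c_0\ c_1} & \\
even & \s{a_2^*\ b_{-2}\ b_0\ d_{-1}\ d_3\ e_1} & \s{c_1\ c_2} & \s{b_0:b_{-2},b_2}\\ \hline
\textbf{Dart} & \s{a_0\ b_2\ b_4\ d_{-1}\ d_3\ d_5\ e_1} & \s{c_0\ c_1} & \\
even & \s{a_0\ a_2^*\ b_4\ d_{-1}\ d_3\ d_5\ e_1} & \s{c_1\ c_2} & \\
odd & \s{a_0\ a_2\ b_4\ d_{-1}\ d_1\ d_5\ e_3^*} & \s{c_2\ c_3} & \s{d_1:d_{-1},d_3}\\ \hline
\textbf{Fork} & \s{a_0\ b_{-2}\ b_2\ b_4\ d_{-3}\ d_{-1}\ d_3\ d_5\ e_1} & \s{c_0\ c_1} & \\
even & \s{a_0\ a_2^*\ b_{-2}\ b_4\ d_{-3}\ d_{-1}\ d_3\ d_5\ e_1} & \s{c_0\ c_1\ c_2} & \\
odd & \s{a_0\ a_2\ b_{-2}\ b_4\ d_{-3}\ d_1\ d_5\ e_{-1}^*\ e_3^*} & \s{c_{-1}\ c_0\ c_2\ c_3} & \s{d_1:d_{-1},d_3}\\ \hline
\textbf{Release} & \s{a_{-3}\ a_1\ b_{-1}\ b_2\ b_4\ d_{-1}\ d_3\ e_1} & \s{c_0\ c_1} & \\
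odd & \s{a_{-1}\ b_2\ b_4\ d_{-1}\ d_3\ e_1} & \s{c_0\ c_1} & \s{a_{-1}:a_{-3},a_1}\\
even & \s{a_{-1}\ a_2^*\ b_0\ b_4\ d_{-1}\ d_3\ e_1} & \s{c_1\ c_2} & \s{b_0:a_{-1},b_2}\\ \hline
\textbf{Merge} & \s{a_0\ a_4\ b_{-2}\ b_2\ b_6\ d_{-1}\ d_2\ d_5\ e_3\ e_7} & \s{c_0\ c_1\ c_3\ c_4} & \\
odd & \s{a_0\ a_4\ b_{-2}\ b_2\ b_6\ d_{-1}\ d_2\ e_5} & \s{c_0\ c_1\ c_3\ c_4} & \s{e_5:e_3,e_7}\\
even & \s{a_2^*\ b_0\ b_4\ d_{-1}\ d_4\ e_2^*\ e_5} & \s{c_1\ c_2\ c_3} & \s{b_0:b_{-2},b_2}\\
 & & & \s{b_4:b_2,b_6}\\
 & & & \s{d_4:d_2,e_5}\\
odd & \s{a_2\ b_0\ b_4\ d_1\ d_4\ e_2} & \s{c_2\ c_3} & \s{d_1:d_{-1},e_2}
\end{tabular}
\caption{The gadgets for wires in column $\s c$. The \emph{merge site} of Merge is $\s{c_2}$.}
\label{tab:wires}
\end{table}

\subsection{Wires}

A \emph{wire} consists of the free sites $\s{c_0},\s{c_1}$ together with one of three frozen sets:
\begin{align*}
\text{pointed:}&\quad \s{a_0\ b_2\ d_{-1}\ d_3\ e_1},\\
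\text{mobile:}&\quad \s{a_0\ b_{-2}\ b_2\ d_{-1}\ d_3\ e_1},\\
\text{stored:}&\quad \s{b_{-1}\ b_2\ b_5\ c_4\ d_{-1}\ d_3\ e_{-2}\ e_1\ e_4}.
\end{align*}
All three states are stable. The pointed wire points towards increasing $r$.

We use the same names for the images of wires and gadgets under the group generated by
\[
\gamma(w,r)=(-w,r+1)\qquad\text{and}\qquad (w,r)\mapsto(w,-r).
\]
The mobile wire above is invariant under the element $(w,r)\mapsto(-w,1-r)$. Hence there is exactly one mobile wire on each pair of consecutive rows, and Shift can move it in either direction.

Wires and gadgets in column $\s d$ are the images of all these under
\[
\rho(w,r)=(1-w,1-r).
\]

\begin{lemma}\label{lem:wires}
In the absence of other nearby sites, each of the following can be done by a sequence of operations.
\begin{enumerate}
\item[(a)] Advance a pointed wire by two rows. For the displayed wire, nothing changes in the rows $r\le0$.
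\item[(b)] Turn a pointed wire into the corresponding stored wire, and a stored wire into a mobile wire.
\item[(c)] Move a mobile wire by any number of rows.
\item[(d)] Turn one mobile wire into two, using Fork once.
\item[(e)] Turn two distant mobile wires of one column into one, using Merge once, with the merge site in a row of either prescribed parity.
\end{enumerate}
\end{lemma}

\begin{proof}
Here and below, sites that are no longer needed are dropped, and an added site is exposed unless another reason is given.

(a) Add $\s{b_4},\s{d_5}$ and apply Dart.

(b) Add $\s{a_{-2}}$. Then add $\s{b_{-1}}$, whose vertical neighbours are covered by $\s{a_{-2}}$ and $\s{a_0}$, and drop these two sites. Add $\s{b_5}$, then $\s{c_4}$ (using $\s{d_3},\s{b_5}$), and then $\s{e_{-2}},\s{e_4}$. The wire is now stored.

To make it mobile, drop $\s{b_5},\s{c_4},\s{e_{-2}},\s{e_4}$, add $\s{b_4},\s{a_{-3}},\s{a_1}$ in this order, apply Release, and drop $\s{a_{-1}}$. The result is the image under $\gamma$ of the displayed mobile wire.

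(c) Along the route, add the missing \emph{rails}: the sites $\s b_r$ with $r\ne0$ even and $\s d_r$ with $r\ne1$ odd. Shift removes the next rail in front of the wire and restores one behind it, so it can be repeated. The last application does not need the rail two rows beyond the final position of the wire.

(d) Add $\s{b_4},\s{d_{-3}},\s{d_5}$ and apply Fork. The result consists of two pointed wires, reflections of each other in row $1$, which share $\s{d_1}$. Advancing the upper one changes only rows $r\ge3$, while the lower one lies in rows $r\le1$. Move them apart, one after the other, and apply (b).

(e) Add the rails between the wires. By symmetry, assume that the merge site is to be $\s{c_2}$, and shift the wires to rows $\{0,1\}$ and $\{3,4\}$. Keep only
\[
\s{a_0\ a_4\ b_{-2}\ b_2\ b_6\ d_{-1}\ d_5\ e_1\ e_3}.
\]
Add $\s{d_2}$ (using $\s{e_1},\s{e_3}$), drop $\s{e_1}$, add $\s{e_7}$, and apply Merge. Then drop $\s{e_2}$, add $\s{e_3}$, and drop $\s{d_4}$. The frozen sites $\s{a_2\ b_0\ b_4\ d_1\ e_3}$ now form a wire pointing towards decreasing $r$, to which (b) applies.
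\end{proof}

\subsection{The block}

The \emph{block} is the stable state with frozen sites $\s{b_{-1}\ b_2\ e_{-1}\ e_2}$ and free sites $\s{c_0\ c_1\ d_0\ d_1}$. We will see that a wire preserves a sequence of outcomes, whereas the block shifts it by one place per step.

\begin{table}[!ht]
\centering\footnotesize
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|l|l|l}
 & frozen & free & reason for (U1)\\ \hline\hline
\textbf{Split} & \s{a_{-3}\ a_1\ b_{-1}\ b_2\ b_4\ c_{-2}\ d_3\ e_{-3}\ e_{-1}\ e_2\ f_0\ f_4} & \s{c_0\ c_1\ d_0\ d_1} & \\
odd & \s{a_{-1}\ b_2\ b_4\ c_{-2}\ d_3\ e_{-3}\ e_{-1}\ e_2\ f_0\ f_4} & \s{c_0\ c_1\ d_0\ d_1} & \s{a_{-1}:a_{-3},a_1}\\
even & \s{a_{-1}\ a_2^*\ b_0\ b_4\ c_{-2}\ d_3\ e_{-3}\ e_{-1}\ f_2} & \s{c_1\ c_2\ d_0\ d_1} & \s{b_0:a_{-1},b_2}\\
 & & & \s{f_2:f_0,f_4}\\
odd & \s{a_2\ b_0\ b_4\ c_{-2}\ d_3\ e_{-3}\ e_1\ f_{-1}^*\ f_2} & \s{c_1\ c_2\ d_{-1}\ d_0} & \s{e_1:e_{-1},f_2}\\ \hline
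\textbf{Join} & \s{b_{-3}\ b_1\ b_4\ c_{-4}\ c_{-1}\ d_1\ d_5\ e_{-5}\ e_{-1}\ e_3\ f_{-3}} & \s{c_2\ c_3\ d_{-3}\ d_{-2}} & \\
odd & \s{a_1^*\ b_{-1}\ b_4\ c_{-4}\ d_3\ e_{-3}\ e_1\ f_{-1}^*} & \s{c_1\ c_2\ d_{-2}\ d_{-1}} & \s{b_{-1}:b_{-3},b_1}\\
 & & & \s{d_3:d_1,d_5}\\
 & & & \s{e_{-3}:e_{-5},e_{-1}}\\
 & & & \s{e_1:e_{-1},e_3}\\
even & \s{a_1\ b_{-1}\ b_2\ d_3\ e_{-3}\ e_1\ f_{-1}} & \s{c_0\ c_1\ d_{-1}\ d_0} & \s{b_2:a_1,b_4}\\
odd & \s{b_{-1}\ b_2\ d_3\ e_{-1}\ f_1^*} & \s{c_0\ c_1\ d_0\ d_1} & \s{e_{-1}:e_{-3},e_1}\\
even & \s{b_{-1}\ b_2\ d_3\ e_{-1}\ e_2\ f_1} & \s{c_0\ c_1\ d_0\ d_1} & \s{e_2:f_1,d_3}
\end{tabular}
\caption{The gadgets for the block.}
\label{tab:block}
\end{table}

The \emph{standard pair} consists of the mobile wire on $\s{c_{100}},\s{c_{101}}$ and its image under $\rho$.

\begin{lemma}\label{lem:block}
The block can be turned into the standard pair using Split once, and the standard pair into the block using Join once. Neither process uses Fork or Merge.
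\end{lemma}

\begin{proof}
Start from the block. Add $\s{e_4}$, add $\s{d_3}$ (using $\s{e_2},\s{e_4}$), and drop $\s{e_4}$. Add $\s{b_{-3}}$, add $\s{c_{-2}}$ (using $\s{b_{-3}},\s{b_{-1}}$), and drop $\s{b_{-3}}$. Add $\s{b_4},\s{e_{-3}}$ and then $\s{a_{-3}},\s{a_1},\s{f_0},\s{f_4}$. Apply Split and drop $\s{f_2}$.

The state is now the union of the pointed wire on $\s{c_1},\s{c_2}$, with frozen sites $\s{a_2\ b_0\ b_4\ d_3\ e_1}$, and its image under $\rho$. Advancing the first wire changes only rows $r\ge2$, while the second lies in rows $r\le1$. The newly frozen sites are $\s{d_5},\s{b_6},\s{e_3},\s{a_4},\s{b_2}$. None is adjacent to a frozen site of the second wire, and the first four are exposed when added. Hence we may move the first wire away, and then the second. Parts (b) and (c) of Lemma~\ref{lem:wires} give the standard pair.

Conversely, start from the standard pair. Between the wires, first add the rails $\s d_r$ for odd $r\ge1$ and $\s c_r$ for even $r\le-2$. Then add $\s b_r$ for even $r\ge0$ and $\s e_r$ for odd $r\le-1$. In this order each is exposed when added.

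Shift the wires to $\s{c_2},\s{c_3}$ and $\s{d_{-3}},\s{d_{-2}}$. The first wire uses column $\s a$ only in rows $r\ge2$, and the second uses column $\s f$ only in rows $r\le-3$, so all starred sites are exposed. Keep only
\[
\s{a_2\ b_{-2}\ b_0\ b_4\ c_{-4}\ d_1\ d_5\ e_{-5}\ e_{-1}\ e_3\ f_{-3}}.
\]
Add $\s{c_{-1}}$ (using $\s{b_{-2}},\s{b_0}$) and drop $\s{b_{-2}},\s{b_0}$. Add $\s{a_0}$, add $\s{b_1}$ (using $\s{a_0},\s{a_2}$), and drop $\s{a_0},\s{a_2}$. Finally add $\s{b_{-3}}$, apply Join, and drop $\s{d_3},\s{f_1}$.
\end{proof}

\subsection{Stages}

For a quantifier $Q$, a \emph{$Q$-stage} is the following sequence of operations. It starts and ends with the block, and its length is bounded by a constant.
\begin{enumerate}
\item Turn the block into the standard pair.
\item Fork the wire in column $\s c$. Advance the outer copy to rows $\{200,201\}$ and store it. Move the inner copy away, make it mobile, and return it to rows $\{100,101\}$. Then do the image of all this under $\rho$.
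\item Turn the standard pair into the block. The resulting state is the \emph{waiting state}.
\item Turn the block into the standard pair, and make the stored wires mobile.
\item In each column, merge the two wires. Use a merge site with $w+r$ even if $Q=\exists$, and with $w+r$ odd if $Q=\forall$.
\item Move the resulting wires to form the standard pair, and turn it into the block.
\end{enumerate}
Wires that do not take part in an operation are kept at least $20$ rows away, where they affect neither independence nor exposure.

The waiting state consists of the block, the displayed stored wire translated by $200$ rows, and the image of that wire under $\rho$. Up to an even translation of the rows, this image has frozen sites $\s{b_{-3}\ b_0\ b_3\ c_{-2}\ c_2\ d_{-3}\ e_{-4}\ e_{-1}\ e_2}$. By inspection, both the waiting state and the block alone have the following properties.
\begin{enumerate}
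\item[(W1)] All frozen sites lie in columns $\s b,\s c,\s d,\s e$. Those in columns $\s c$ and $\s d$ have $w+r$ even.
\item[(W2)] If $\s c_r$ is frozen, then so is one of $\s b_{r\pm1}$.
\item[(W3)] If $\s d_r$ is frozen, then so is one of $\s e_{r\pm1}$, and so is one of $\s b_r,\s c_{r-1},\s c_{r+1}$.
\end{enumerate}

\section{From states to a board}\label{sec:board}

\subsection{Frozen and free cells}

Fix an instance \eqref{eq:qss}. Take the block as the state at steps $1,\dots,40$, and continue with a $Q_1$-stage, a $Q_2$-stage, and so on. This gives states $(S_k,F_k)$ for $1\le k\le K_0$, where $K_0=O(m)$. The update that produces state $k$ has the parity of $k$. We regard $\s{b_2}$ and $\s{e_2}$ as starred at step $2$.

If a site $(w,r)$ with $w\le0$ is starred at step $k$, its \emph{cone} consists of the cells
\[
(w-h,\ r+i,\ k-h,\ t)\qquad\text{with } 1\le h<k \text{ and } |i|\le h,
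\]
for all $t$. For $w\ge1$, replace $w-h$ by $w+h$. A cell at step $k$ is \emph{frozen} if it lies in a cone or its site lies in $S_k$. It is \emph{free} if its site lies in $F_k$. Cones avoid columns $\s c$ and $\s d$, so no cell is both.

Next we insert $m+3$ \emph{pauses}. Pauses $0,1,2$ are inserted at steps $10,20,30$. Pause $i+2$ is inserted in the middle of the idle updates in the waiting state of stage $i$. Pause $j$ consists of $\ell_j$ additional idle updates, where the even numbers $\ell_j\ge20$ will be chosen in Section~\ref{sec:complexity}. After renumbering, pause $j$ runs from step $p_j$ to step $q_j=p_j+\ell_j$, and the last step is $K$.

Cones stand still during a pause. That is, their cells at step $p_j$ are repeated at steps $p_j+2,p_j+4,\dots,q_j$, and they have no cells at the steps in between. The columns that they occupy are the \emph{cone columns} of the pause. These satisfy $|w|\ge9$.

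\begin{lemma}\label{lem:closed}
Let $y$ be an option of a cell $x$, and suppose that $y$ is not at step $0$.
\begin{enumerate}
\item[(a)] If $x$ is frozen, then $y$ has a frozen option.
\item[(b)] If $x$ is free, then $y$ is free or has a frozen option.
\item[(c)] The cells $x$ and $y$ are not both frozen.
\end{enumerate}
Moreover, no two cone columns of a pause are adjacent.
\end{lemma}

\begin{proof}
A cell at step $k\ge2$ whose site is covered in state $k$ has a frozen option, because states $k$ and $k-1$ agree on the two adjacent rows. With (U2), this gives (b) unless $y$ is at step $1$. In that case the sites to check are $\s{c_{-1}},\s{d_{-1}},\s{b_1},\s{e_1}$. Their horizontal neighbours $\s{b_{-1}},\s{e_{-1}},\s{a_1},\s{f_1}$ have frozen cells at step $1$.

For (a), a horizontal move is answered by the mirror reply. So is a vertical move, if the cells over the site of $x$ were also frozen two steps earlier. Otherwise, if $x$ is starred or lies in a cone, a horizontal move leads from $y$ into the next layer of the cone. In the remaining case, (U1) says that the site of $y$ is covered.

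For (c), first consider horizontal moves. Each $S_k$ is independent. By symmetry, consider the cone of a site $(w,r)$ with $w\le0$, starred at step $k$. Its layer $h$ can be adjacent to the six named columns only if $h\le3$. A horizontal neighbour of that layer in $S_{k-h}$ would either contradict exposure, or be one of $(w,r\pm1)$ with $h=1$. The latter contradicts the independence of $S_k$.

Cones on opposite sides lie in the columns $w\le-1$ and $w\ge2$, respectively. Two cones on the same side that come from different operations are at least $18$ columns apart at every step. Within one gadget, the starred sites on one side share a column and have rows of equal parity, so their cones are an even number of columns apart. This excludes horizontal moves between frozen cells, and also proves the last assertion.

Finally, suppose that (c) fails, and choose $x$ at the smallest possible step. The move to $y$ must be vertical. By (a), the frozen cell $y$ has a frozen option, contradicting the choice of $x$.
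\end{proof}

\subsection{The board}

Outside the pauses, the boundary of the board will have constant level. During a pause it will not depend on the step, which is what keeps the number of corners small.

Put $n_0=1$. For $0\le j\le m+2$, choose
\[
\theta_j\in\{n_j+p_j+3,\ n_j+p_j+4\},\qquad n_{j+1}\in\{\theta_j-q_j+5,\ \theta_j-q_j+6\},
\]
so that every $\theta_j$ is even, $n_1$ is even, and all other $n_j$ are odd. Then $n_{j+1}<n_j$ and $\theta_{j+1}\ge\theta_j+8$. Moreover,
\begin{equation}\label{eq:pause}
\theta_j\le t\le\theta_j+2\ \text{ and }\ n_{j+1}\le t-k\le n_j\quad\Longrightarrow\quad p_j+3\le k\le q_j-3 .
\end{equation}
Define
\[
g_j(w)=\begin{cases}
\theta_j+1&\text{if $w$ is odd},\\
\theta_j&\text{if $w=2$, or $w$ is an even cone column of pause $j$},\\
\theta_j+2&\text{otherwise},
\end{cases}
\]
and put $g_{m+3}=\theta_{m+3}=\infty$. For $j\le m+2$, adjacent values of $g_j$ differ by one. Columns $\s b$ and $\s e$, and all cone columns of pause $j$, are local minima of $g_j$.

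Let $D_j$ be the set of cells with $k\ge0$ and $t\le g_j(w)$ that either have level less than $n_j$, or have level $n_j$ and are not frozen. The \emph{board} is
\[
D=D_0\cup\dots\cup D_{m+3}.
\]
A cell with an option in $D$ lies in $D$, and levels in $D$ are bounded above. So LCTR can be played on $D$, and we may argue by downward induction on the level. Since the $n_j$ decrease and the $g_j$ increase,
\begin{equation}\label{eq:out}
\text{a cell with } t>g_j(w)\text{ and level greater than } n_{j+1}\text{ lies outside } D .
\end{equation}

Call a frozen cell \emph{$j$-exceptional} if $w\in\{0,1\}$, $\theta_j<t\le\theta_j+2$ and $n_{j+1}\le t-k<n_j$. By \eqref{eq:pause}, such a cell lies in pause $j$. The block has no frozen sites in columns $\s c$ and $\s d$, so $j\ge3$.

\begin{lemma}\label{lem:frozen}
Every frozen cell that is not exceptional is a $\PP$-position.
\end{lemma}

\begin{proof}
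Let $x=(w,r,k,t)$ be such a cell. We may assume that $x\in D$. Let $j$ be largest with $x\in D_j$, and let $y$ be an option of $x$.

We first show that $y\in D_j$. Its level is at most $n_j$, its step is nonnegative, and it is not frozen. The bound by $g_j$ is clear unless the move is horizontal and $t\ge\theta_j$. In that case, $x\notin D_{j+1}$ gives $t-k\ge n_{j+1}$, so $x$ lies in pause $j$ by \eqref{eq:pause}. If $w\in\{0,1\}$, then $t=\theta_j$ because $x$ is not exceptional. Hence $w=0$ and $t+1=g_j(\pm1)$. Otherwise $w$ is a local minimum of $g_j$, by (W1). In both cases $y\in D_j$.

It remains to find an option of $y$ in $\PP$. If $y$ is at step $0$, a vertical move leaves $D$. Otherwise $y$ has a frozen option, and we are done by induction unless that option is $i$-exceptional for some $i$.

In that case, by \eqref{eq:pause}, both $x$ and the cell $z$ reached by the mirror reply lie in pause $i$. So $z$ is frozen, and we may assume that it too is $i$-exceptional. Its level is even by (W1), whereas $n_{i+1}$ is odd. Therefore all options of $y$ have level greater than $n_{i+1}$.

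The column and last coordinate of $z$ are $(0,\theta_i+2)$ or $(1,\theta_i+1)$. This leaves the following possibilities for those of $y$.
\begin{itemize}
\item They are $(0,\theta_i+2)$ or $(1,\theta_i+1)$. The move that increases the column leaves $D$, by \eqref{eq:out}.
\item They are $(-1,\theta_i+1)$, and $x$ is in column $\s c$. By (W2), $y$ has a frozen option in column $\s b$.
\item They are $(2,\theta_i)$ or $(0,\theta_i)$, and $x$ is in column $\s d$. By (W3), $y$ has a frozen option in column $\s e$, in column $\s b$, or in column $\s c$ with last coordinate $\theta_i$.
\end{itemize}
None of these frozen options is exceptional, so they are in $\PP$ by induction.
\end{proof}

\section{The complexity of multidimensional LCTR and Downright}\label{sec:complexity}

We say that a player \emph{wins} a cell if that player has a winning strategy from it, the turn being determined by the level.

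\subsection{The initial sequence of outcomes}

The first three pauses create one interval won by Even between two intervals won by Odd. Put $\sigma_j=\theta_j+q_j$ and $\sigma_{-1}=-\infty$.

\begin{lemma}\label{lem:source}
Let $j\in\{0,1,2\}$. A free cell at step $q_2$ with $\sigma_{j-1}+2\le t+q_2\le\sigma_j-6$ is won by Even if $j=1$, and by Odd otherwise.
\end{lemma}

\begin{proof}
Let $Z$ be the set of free cells with
\[
k\le q_2,\qquad t\le\theta_j,\qquad t-k\in\{n_j-1,n_j-3,\dots\},\qquad \sigma_{j-1}+2\le t+k\le\sigma_j-5 .
\]
We show by induction that $Z\subseteq\PP$. Let $x=(w,r,k,t)\in Z$ and let $y$ be an option of $x$. By Lemma~\ref{lem:closed}, $y$ is not frozen. Since $t=\theta_j$ forces $w=0$, we get $y\in D_j$.

If $y$ is at step $0$, it has an option outside $D$. If it is at a later step and is not free, it has a frozen option, which is in $\PP$ by Lemma~\ref{lem:frozen}. So assume that $y$ is free.

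Suppose first that $t-k=n_j-1$. The options of $y$ have level $n_j+1$, so they lie outside $D$ if $j=0$. If $j\ge1$, then
\[
2t\ge(\sigma_{j-1}+2)+(n_j-1)\ge2\theta_{j-1}+6,
\]
so they lie outside $D$ by \eqref{eq:out}.

Now suppose that $t-k\le n_j-3$. There are three cases.
\begin{itemize}
\item If $k\ge2$ and $t<\theta_j$, move to the site of the block diagonally opposite to $(w,r)$. The cell reached has last coordinates $(k-1,t+1)$ and lies in $Z$.
\item If $k=1$, the move to $y$ was horizontal. The mirror reply lies in $Z$, because $t+2\le n_j$.
\item If $t=\theta_j$, then $w=0$ and $p_j+6\le k\le q_j-5$. After a vertical move, the mirror reply lies in $Z$. After a horizontal move, go to $(2,r,k,\theta_j+2)$. Its level is at least $\theta_j-q_j+7>n_{j+1}$, so it lies outside $D$ by \eqref{eq:out}.
\end{itemize}
This proves that $Z\subseteq\PP$.

At step $q_2$, the inequality $t+q_2\le\sigma_j-5$ implies $t\le\theta_j-5$ and $t-q_2<n_j$. Thus a cell as in the statement either lies in $Z$ or has a horizontal option in $Z$. It is therefore won by the player who moves from levels of the parity of $n_j$.
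\end{proof}

We now choose the lengths of the pauses. Put $N=z_1+\dots+z_m$ and
\[
\delta=2K_0,\quad \ell_0=20,\quad \ell_1=\delta+20,\quad L=2(\sigma_1-\sigma_0),\quad \ell_2=NL,\quad \ell_{i+2}=z_iL .
\]
This is not circular, since $\sigma_0$ and $\sigma_1$ do not depend on $\ell_2,\ell_3,\dots$. Put $t_0=\sigma_0+2-q_2$.

\begin{definition}
Let $A\subseteq\Z$, $N'\le N$ and $\delta'\le\delta$. A free site in a row of the parity of $k$ \emph{carries} $A$ at step $k$, with \emph{range} $N'$ and \emph{width} $\delta'$, if the following holds for every integer $n\le N'$. Its cells at step $k$ with
\[
t_0+nL\le t\le t_0+nL+\delta'
\]
are won by Even if $n\in A$, and by Odd if $n\notin A$.
\end{definition}

We have $\sigma_1-\sigma_0\ge\delta+20$ and $\sigma_2-\sigma_1\ge NL$. Apply Lemma~\ref{lem:source} with $j=0$ for $n<0$, with $j=1$ for $n=0$, and with $j=2$ for $1\le n\le N$. It follows that
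\begin{equation}\label{eq:start}
\text{at step $q_2$ the block carries $\{0\}$, with range $N$ and width $\delta$.}
\end{equation}

\subsection{Copying, combining and shifting}

A \emph{run} at step $k$ is the set of free sites in one row of the parity of $k$. If nonempty, it consists of one site or of two adjacent sites. Its \emph{inputs} are the vertical neighbours of its sites that are free at step $k-1$. By (U2), each site of a run has an input.

\begin{lemma}\label{lem:flow}
The following hold after step $q_2$. The range is unchanged unless stated otherwise.
\begin{enumerate}
\item[(a)] If all inputs of a run carry $A$, then so does the run. The width decreases by at most one, and does not decrease if the run is a single site.
\item[(b)] If a run is a single site $(w,r)$ whose two inputs carry $A$ and $B$, then it carries $A\cup B$ if $w+r$ is even, and $A\cap B$ if $w+r$ is odd. The width is unchanged.
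\item[(c)] If the block carries $A$ at the start of pause $i+2$, then it carries $A-z_i$ at the end. The range decreases by $z_i$ and the width by at most one.
\end{enumerate}
\end{lemma}

\begin{proof}
The free cells concerned have $t\le t_0+NL+\delta\le\theta_2-6$. So they and all cells within two moves of them lie in $D_2$, and none of these cells is exceptional. By Lemmas~\ref{lem:closed} and~\ref{lem:frozen}, a move to a cell that is not free loses. Hence the player to move wins exactly when that player wins some free option. Vertical moves preserve $t$, which gives (b), and also (a) for a single site.

For a run of two sites, suppose that a player $X$ wins all input cells with $t\in[\tau,\tau+\delta']$. In this interval, $X$ wins each cell of the run at which $X$ moves, by moving vertically. If the opponent moves and $\tau\le t\le\tau+\delta'-1$, then all free options are won by $X$. This proves (a).

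For (c), let $x$ be a $\PP$-position over the block with last coordinates $(k,t)$. Consider the cell over the diagonally opposite site with last coordinates $(k+1,t-1)$. Both of its free options have $x$ as an option, so it is also in $\PP$.

Now suppose that $X$ wins all cells of the block with $t\in[\tau,\tau+\delta']$ at the start of a pause of length $\ell$. By iterating the previous observation, at the end $X$ wins the cells with $t\in[\tau-\ell,\tau-\ell+\delta']$ at which the opponent moves. From the other cells of this interval, except possibly at its right endpoint, $X$ moves horizontally to one of those. Take $\ell=z_iL$.
\end{proof}

\begin{lemma}\label{lem:output}
At step $K$ the block carries
\[
A_m=\Bigl\{n\in\Z:\ Q_m\varepsilon_m\cdots Q_1\varepsilon_1:\ n+\sum_{i=1}^m\varepsilon_iz_i=0\Bigr\},
\]
with range $0$ and width at least $1$.
\end{lemma}

\begin{proof}
Put $A_0=\{0\}$ and start from \eqref{eq:start}. Suppose that the block carries $A_{i-1}$ at the beginning of stage $i$. By Lemma~\ref{lem:flow}(a), every run carries $A_{i-1}$ until the pause. After the pause, the stored wires still carry $A_{i-1}$, with no loss of width during the pause, and the block carries $A_{i-1}-z_i$. The latter set passes to both wires of the standard pair.

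In each column, the two inputs of the merge site therefore carry $A_{i-1}$ and $A_{i-1}-z_i$. So both merge sites carry
\[
A_i=\begin{cases}A_{i-1}\cup(A_{i-1}-z_i)&\text{if }Q_i=\exists,\\ A_{i-1}\cap(A_{i-1}-z_i)&\text{if }Q_i=\forall.\end{cases}
\]
The two wires that enter the last Join carry this same set, and hence so does the block.

In total, the range decreases by $N$, and the width by at most $K_0+m<\delta$.
\end{proof}

\subsection{The corners}

At step $K$ there is exactly one free cell for each $t$. Let $x_0$ be the one of even level with $t\in\{t_0-TL,\ t_0-TL+1\}$. By Lemma~\ref{lem:output}, $x_0\in\NN$ if and only if \eqref{eq:qss} is true.

Choose $R=O(m)$ so that the \emph{window} $|w|,|r|\le R$ contains all frozen and free cells, and all cells within two moves of them. This is possible because cones do not grow during pauses. Let $D'\subseteq D$ be the set of cells from which some cell of $D$ in the window can be reached in zero or more moves.

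The boards $D'$ and $D$ agree in the window. The proofs of Lemmas~\ref{lem:frozen}--\ref{lem:output} refer only to cells in the window, so they apply to $D'$ as well. Let $\lambda\subset\Z_{\ge0}^4$ be the diagram formed by the cells of $D'$ reachable from $x_0$, with $x_0$ as the origin.

\begin{lemma}\label{lem:corners}
The diagram $\lambda$ has $O(m^3)$ corners, and they can be computed from \eqref{eq:qss} in polynomial time.
\end{lemma}

\begin{proof}
A corner is a cell $(w,r,k,t)\in D$ in the window with $0\le k\le K$. Neither $(w,r,k,t+2)$ nor $(w,r,k-2,t)$ lies in $D$. The first of these two conditions determines $t$ from $w,r,k$.

Let $p_j+7\le k\le q_j-6$. Every cell at step $k$ with $t\le\theta_j+2$ has level less than $n_j$, and every cell at step $k$ of level at most $n_{j+1}$ has $t\le\theta_j$. So at these steps $D$ is given exactly by $t\le g_j(w)$. Hence no corner has $p_j+9\le k\le q_j-6$.

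This leaves $O(m)$ steps and $O(m^2)$ sites. For each of them, the largest $t$ can be read from the definition of $D$. Convert these candidates to coordinates relative to $x_0$, and keep those that are nonnegative and maximal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first player wins LCTR on $\lambda$ exactly when \eqref{eq:qss} is true. With Lemma~\ref{lem:corners}, this proves the theorem for normal play in dimension four.

For Downright, let $\lambda^\circ$ be the set of $v\in\lambda$ such that $v+\e_i\in\lambda$ for all $i$. This is a diagram, and it contains the origin because all options of $x_0$ lie in $D'$. The points of $\lambda\setminus\lambda^\circ$ are $\NN$-positions of LCTR. So on $\lambda^\circ$ the outcomes of LCTR satisfy the recursion of Downright, and LCTR on $\lambda$ has the same winner as Downright on $\lambda^\circ$.

Each corner of $\lambda^\circ$ is the coordinatewise minimum of $s_1-\e_1,\dots,s_4-\e_4$ for some corners $s_1,\dots,s_4$ of $\lambda$. Hence these corners can be listed in polynomial time. This settles Downright, and with it misère LCTR.

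For $d>4$, use $\lambda^\circ\times\{0\}^{d-4}$ for Downright and misère LCTR, and $\lambda\times\{0,1\}^{d-4}$ for normal play. In the latter diagram, the first move in a new direction loses, since the opponent repeats it and leaves the diagram.

Finally, a position is in $\PP$ exactly when its Sprague-Grundy value is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:changes}]
Take $z_i=2^i$ and $Q_i=\exists$ for all $i$, and $T=N=2^{m+1}-2$. Then $A_m=\{0,-2,\dots,-N\}$, and all coordinates have $O(m)$ bits.

For $0\le h\le N$, the point $\frac{hL}{2}(\e_1+\e_2)$ is the cell obtained from $x_0$ by increasing $t$ by $hL$. It lies in $\lambda$. By Lemma~\ref{lem:output}, it is an $\NN$-position exactly when $h-N\in A_m$, that is, when $h$ is even. So the outcome changes at least $N\ge2^m$ times.
\end{proof}

\section{Open Problems}\label{sec:open}

\paragraph{Dimension three} Our construction uses two disjoint pairs of directions, one to index a sequence of outcomes and one to act on it. It says nothing about $d=3$. Can the winner, or the Sprague-Grundy value, be computed from the corners in polynomial time in that dimension?

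\paragraph{The exact complexity} For fixed $d$, dynamic programming places our problems in EXPTIME. Our reduction uses only polynomially many stages, because the cones of each stage contribute corners of their own. Is four-dimensional LCTR complete for EXPTIME?

\paragraph{Explicit diagrams} Theorem~\ref{thm:main} depends on the corners being written in binary. If all boxes are listed, the winner can be found in polynomial time. Is that problem P-complete in dimension four?

\begin{thebibliography}{99}

\bibitem{GIK} E.~Gottlieb, J.~Ilić, M.~Krnc, Some results on LCTR, an impartial game on partitions, arXiv:2207.04990.

\bibitem{GKM} E.~Gottlieb, M.~Krnc, P.~Muršič, Sprague-Grundy values and complexity for LCTR, arXiv:2207.05599.

\bibitem{chess} E.~Gottlieb, M.~Krnc, P.~Muršič, Impartial chess on integer partitions, arXiv:2501.14640.

\bibitem{pnim} E.~Gottlieb, M.~Krnc, P.~Muršič, Nim on integer partitions and hyperrectangles, arXiv:2506.04991.

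\bibitem{crim} I.~Bašić, E.~Gottlieb, M.~Krnc, CRIM: a natural game on integer partitions, arXiv:2606.16828.

\bibitem{Fink} A.~Fink, Lattice games without rational strategies, arXiv:1106.1883.

\bibitem{LW} U.~Larsson, J.~Wästlund, From heaps of matches to the limits of computability, Electron. J. Combin. 20 (2013).

\bibitem{GV} V.~Gurvich, M.~Vyalyi, Computational hardness of multidimensional subtraction games, arXiv:2001.03962.

\bibitem{HMM} A.~E.~Holroyd, I.~Marcovici, J.~B.~Martin, Percolation games, probabilistic cellular automata, and the hard-core model, arXiv:1503.05614.

\bibitem{MW} P.~McKenzie, K.~W.~Wagner, The complexity of membership problems for circuits over sets of natural numbers, Comput. Complexity 16 (2007).

\bibitem{Travers} S.~Travers, The complexity of membership problems for circuits over sets of integers, Theoret. Comput. Sci. 369 (2006).

\end{thebibliography}
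\end{document}
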